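\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\def\rbb{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Time-Averaged Consensus for a Distributed Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the consensus theorem of Petersen and Huntington for a distributed coherent quantum observer. In that theorem, the plant is a single mode with zero Hamiltonian and the observer is a finite chain of oscillators, each detuned by the sum of its adjacent coupling strengths. It is shown that the estimation error of each element is the derivative of a bounded quantity, so that its time average tends to zero. The proof uses only skew-symmetry and telescoping sums. It does not need a positive-definite observer Hamiltonian, and it applies to non-zero coupling strengths of either sign.
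\end{abstract}

\section{Introduction}
In this paper we simplify the proof of the main theorem of Petersen and Huntington \cite{PH17}, which concerns a distributed coherent quantum observer. A coherent observer is a quantum system whose variables track those of a quantum plant without any measurement being made; e.g., see \cite{VP13,MJP16}. The paper \cite{P14} introduced an observer which interacts with the plant through a Hamiltonian and converges in a time-averaged sense. The papers \cite{P15a,P15b} extended this idea to chains and networks of oscillators.

The paper \cite{PH17} gives a chain observer suited to optical implementation, for a single mode plant with zero Hamiltonian. Its Theorem 1 states that if the coupling strengths are positive and the detunings are matched to them, then the time average of every observer output converges to the chosen plant quadrature. The proof, which is the only one we know of, follows \cite{P15a}. Its main step is to show that the Hamiltonian matrix of the observer is positive-definite. This is done by passing to a complex Hermitian matrix, splitting it into two semidefinite parts and comparing their null spaces. Energy conservation then bounds the matrix exponential in terms of extreme eigenvalues, and the exponential is integrated using the inverse of the Hamiltonian matrix.

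We show that positive-definiteness can be dispensed with. After a rotation of each mode, the estimation errors obey equation (\ref{flux}) below, and the theorem can be read off from this equation. Its coefficient matrix is skew-symmetric, so the errors are bounded. Its right hand side telescopes, so each error is the derivative of a linear combination of the errors. Hence each error has zero time average. The argument involves no quadratic form estimates, null spaces or eigenvalues. It also gives an explicit error bound, and it requires only that the coupling strengths be non-zero.

The ingredients have earlier sources. The observer, the constancy of the plant output and the subtraction of an equilibrium are taken from \cite{PH17,P15a}. The rotation is the one built into the output matrix of \cite{PH17}, and a weighted path Laplacian already appears in the positivity argument of \cite{P15a}. Writing chain dynamics as a difference of currents is standard in the theory of heat conduction; e.g., see \cite[Section 2.3]{LLP03}. The double sum in Lemma \ref{L1} is the familiar inverse of a grounded path Laplacian; see \cite{KNS96} for weighted trees. The final step is the continuous time form of the coboundary step in Riesz's proof of the mean ergodic theorem. Our contribution is to combine these ideas with the skew-symmetry of this particular observer. No result from these works is assumed in the proof.

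\section{Closed Quantum Linear Systems}
We use the standard model of a closed linear quantum system; e.g., see \cite{JNP08,PH17}. A vector $x$ of $n$ position and momentum operators satisfies $[x_j(0),x_k(0)]=2\imath\Theta_{jk}$, where
\[
\Theta=\diag(J,\ldots,J),\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Note that $J^T=J^{-1}=-J$. A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, generates the dynamics
\begin{equation}
\label{system}
\dot x=Ax,\qquad A=2\Theta R.
\end{equation}

Since $x(t)=\exp(At)x(0)$, every vector of operators considered below has the form $v(t)=M(t)x(0)$ for a real matrix $M(t)$. This matrix is unique, because the commutation relations make the entries of $x(0)$ linearly independent. Derivatives, integrals and limits of $v$ refer to $M$, and $\|v\|$ denotes the Frobenius norm of $M$. In particular, $v$ is called \emph{bounded} if $\sup_{t\geq0}\|v(t)\|<\infty$.

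Convergence of coefficient matrices is also what is proved in \cite{PH17}. It implies mean square convergence in every state with finite second moments, since $\langle v^Tv\rangle\leq\|v\|^2\langle x(0)^Tx(0)\rangle$ by the Cauchy--Schwarz inequality.

\begin{remark}
\label{R1}
If $\dot v=Sv$ for a constant real skew-symmetric matrix $S$, then $\exp(St)$ is orthogonal, and so $\|v(t)\|=\|v(0)\|$ for all $t$.
\end{remark}

\section{Distributed Coherent Quantum Observers}
We now recall the system to which \cite[Theorem 1]{PH17} applies. The plant is one mode $x_p=[q_p\;\;p_p]^T$ with zero Hamiltonian, so that its own system matrix is $A_p=0$. The observer consists of $N\geq1$ further modes $x_{o1},\ldots,x_{oN}$. The parameters are a non-zero vector $\alpha\in\rbb^2$ and non-zero real coupling strengths $\mu_1,\ldots,\mu_N$, which in \cite{PH17} are all positive. We put $\mu_{N+1}=0$, and any term containing this factor is omitted. Also, we define
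\begin{equation}
\label{tuning}
\beta=-\mu_1\alpha,\qquad \omega_i=\mu_i+\mu_{i+1}\quad(1\leq i\leq N).
\end{equation}

The plant is coupled to the first observer mode by the Hamiltonian $x_p^T\alpha\beta^Tx_{o1}$. Hence the plant and the quadrature $z_p$ to be estimated satisfy
\begin{equation}
\label{plant}
\dot x_p=2J\alpha\beta^Tx_{o1},\qquad z_p=\alpha^Tx_p.
\end{equation}
The observer dynamics are
\begin{equation}
\label{observer}
\begin{aligned}
\dot x_{o1}&=2\omega_1Jx_{o1}-2\mu_2x_{o2}+2J\beta z_p,\\
\dot x_{oi}&=2\omega_iJx_{oi}-2\mu_{i+1}x_{o(i+1)}+2\mu_ix_{o(i-1)}
\end{aligned}
\end{equation}
for $2\leq i\leq N$. These are the block rows of $\dot x_o=A_ox_o+B_oz_p$, with $A_o$ and $B_o$ as in \cite[(24)]{PH17}. The observer outputs are
\begin{equation}
\label{output}
z_{oi}=\frac{\alpha^T(-J)^{i-1}x_{oi}}{\|\alpha\|^2}\qquad(1\leq i\leq N).
\end{equation}
In \cite[(26)]{PH17} the factors are printed as $(-J)^{i-1}\alpha^T$, which is not a conformable product. The order used in (\ref{output}) is the one which gives the identity \cite[(30)]{PH17}.

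Equations (\ref{plant}) and (\ref{observer}) form a system of the type (\ref{system}) with $n=2N+2$. The property to be proved is the following; see \cite[Definition 1]{PH17}.

\begin{definition}
\label{D1}
The observer achieves \emph{time-averaged consensus convergence} for the plant if, for each $i=1,\ldots,N$,
\begin{equation}
\label{consensus}
\lim_{T\to\infty}\frac1T\int_0^T\big(z_p(t)-z_{oi}(t)\big)\,dt=0.
\end{equation}
\end{definition}

\section{Convergence of the Distributed Quantum Observer}
First, $z_p$ is constant, by (\ref{plant}) and $\alpha^TJ\alpha=0$. Now let
\[
v_0=\alpha z_p,\qquad v_i=(-J)^{i-1}x_{oi}\quad(1\leq i\leq N).
\]
Substituting $x_{oi}=J^{i-1}v_i$ and $\beta z_p=-\mu_1v_0$ into (\ref{observer}), and using $J^{-1}=-J$, gives
\[
\dot v_i=2J\big(\omega_iv_i-\mu_{i+1}v_{i+1}-\mu_iv_{i-1}\big)\quad(1\leq i\leq N).
\]
Since $v_0$ is constant and $\omega_i=\mu_i+\mu_{i+1}$, the errors $e_i=v_i-v_0$ satisfy $e_0=0$ and
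\begin{equation}
\label{flux}
\dot e_i=2\mu_iJ(e_i-e_{i-1})-2\mu_{i+1}J(e_{i+1}-e_i)
\end{equation}
for $1\leq i\leq N$. Let $e$ be the column vector formed from $e_1,\ldots,e_N$.

\begin{lemma}
\label{L1}
For $1\leq i\leq N$, the vector
\[
s_i=\sum_{k=1}^{i}\frac{e_k+e_{k+1}+\cdots+e_N}{2\mu_k}
\]
is bounded and satisfies $\dot s_i=Je_i$.
\end{lemma}

\begin{proof}
Equation (\ref{flux}) has the form $\dot e=Se$, where $S$ is block tridiagonal with
\[
S_{ii}=2\omega_iJ,\qquad S_{i,i+1}=S_{i+1,i}=-2\mu_{i+1}J.
\]
Since $J$ is skew-symmetric, so is $S$. By Remark \ref{R1}, $e$ is bounded, and hence so is $s_i$.

Next, the sum of (\ref{flux}) over $i=k,\ldots,N$ telescopes, and $\mu_{N+1}=0$, so that
\[
\dot e_k+\cdots+\dot e_N=2\mu_kJ(e_k-e_{k-1}).
\]
Therefore $\dot s_i=\sum_{k=1}^iJ(e_k-e_{k-1})=Je_i$.
\end{proof}

By (\ref{output}) and the lemma,
\[
\|\alpha\|^2(z_p-z_{oi})=-\alpha^Te_i=\alpha^TJ\dot s_i.
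\]
Integrating, we obtain
\begin{equation}
\label{exact}
\frac1T\int_0^T(z_p-z_{oi})\,dt
=\frac{\alpha^TJ\big(s_i(T)-s_i(0)\big)}{\|\alpha\|^2\,T}.
\end{equation}
The numerator is bounded, and (\ref{consensus}) follows. This proves the following theorem, in which the case $\mu_1,\ldots,\mu_N>0$ is \cite[Theorem 1]{PH17}.

\begin{theorem}
\label{T1}
Let $N\geq1$, let $\alpha\in\rbb^2$ be non-zero, and let $\mu_1,\ldots,\mu_N$ be non-zero real numbers. Then the observer (\ref{observer}), (\ref{output}) with the parameters (\ref{tuning}) achieves time-averaged consensus convergence for the plant (\ref{plant}), for which $A_p=0$.
\end{theorem}

\begin{remark}
Equation (\ref{exact}) also gives a rate. The Cauchy--Schwarz inequality and Remark \ref{R1} yield $\|e_k+\cdots+e_N\|\leq\sqrt N\|e(0)\|$ at all times. Hence, for every $T>0$,
\[
\left\|\frac1T\int_0^T(z_p-z_{oi})\,dt\right\|
\leq\frac{\sqrt N\,\|e(0)\|}{\|\alpha\|\,T}\sum_{k=1}^i\frac1{|\mu_k|}.
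\]
Here $\|e(0)\|^2=N(2+\|\alpha\|^4)$, because $e_i(0)=(-J)^{i-1}x_{oi}(0)-\alpha\alpha^Tx_p(0)$.
\end{remark}

\begin{remark}
The proof covers cases in which the positive-definiteness used in \cite{PH17} fails. The Hamiltonian matrix $R_o$ of the observer, defined by $A_o=2\Theta R_o$, has diagonal blocks $\omega_iI$. For $N=2$, $\mu_1=-2$ and $\mu_2=1$, these blocks are $-I$ and $I$. Thus $R_o$ is indefinite, but Theorem \ref{T1} still applies. On the other hand, the proof does not carry over unchanged to the observer of \cite{P15a}, whose system matrix is not skew-symmetric when $N\geq2$.
\end{remark}

\end{document}
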